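# A Short Proof of Contraction for B-Spline Regularization in Distributional Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Summary

Inge et al. (2026) replace the projection in categorical distributional reinforcement learning by a B-spline smoothing operator on an evenly spaced grid. Their main theorem says that, for a fixed policy in a finite discounted Markov decision process, the smoothed Bellman operator is a contraction in the supremum-Cramér metric. This paper gives a short, self-contained proof of that theorem by shifting the grid at random.

## Contribution(s)

1. We show that the smoothing operator evaluates a distribution function on a randomly shifted grid and takes the expectation.
   **Context:** For the standard projection, this is the cell-average formula of Rowland et al. (2018). Randomizing a quantizer by a sum of uniform variables is classical in the theory of dither (Lipshitz et al., 1992).

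2. We deduce the contraction theorem by one application of Jensen's inequality, with the original hypotheses and constant, for every real smoothing parameter $\alpha\ge1$.
   **Context:** The statements are Theorem 1 and Corollary 1 of Inge et al. (2026). The proof uses none of their lemmas and no earlier contraction or projection theorem. It also avoids an incorrect norm identity in their argument.

## Abstract

Consider policy evaluation in a finite Markov decision process with discount $\gamma\in[0,1)$, where rewards and return distributions have finite first moments. We give a short proof of the theorem of Inge, Nordqvist, Lindenberg and Lindahl that the distributional Bellman operator, followed by cardinal B-spline smoothing onto an evenly spaced grid, is a $\sqrt\gamma$-contraction in the supremum-Cramér metric, and that its iterates converge to a unique fixed point. Each spline weight is the probability that a point lies in a cell of a randomly shifted grid. After this observation, the contraction follows from Jensen's inequality and a change of variables.

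## 1 Introduction

Categorical distributional reinforcement learning stores each return distribution as a probability vector on a fixed grid (Bellemare et al., 2017). A Bellman update moves mass off the grid, and the standard projection returns it to the two nearest grid points. Inge et al. (2026) spread the mass more widely, with weights given by the cardinal B-spline (CBS) of order $2k$. They call the resulting operator $\Psi_k$. Their main theorem states that its composition with the Bellman operator $\mathcal T^\pi$ is a $\sqrt\gamma$-contraction.

Their argument first treats $\Psi_k$ alone. It introduces cumulative weight profiles, computes their limits, differentiates them using the B-spline recurrence, integrates by parts against a signed measure, and applies Young's convolution inequality. It then imports the contraction property of $\mathcal T^\pi$ from Rowland et al. (2018).

**Our Contribution** We replace all of these steps, including the imported one, by one identity and one estimate. The identity (Lemma 1) is read off from the definition of a B-spline, and it includes the boundary corrections. The estimate (Theorem 1) treats $\Psi_k\mathcal T^\pi$ as a whole. The only tools are Fubini's theorem, the inequality $(\mathbb E Y)^2\le\mathbb E Y^2$, and Banach's fixed point theorem.

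**Related Work** The closest earlier proof is that of Rowland et al. (2018, Propositions 1 and 2), which covers $k=1$. They identify the standard projection with an orthogonal projection in a Hilbert space and estimate $\mathcal T^\pi$ separately. We take two ideas from their analysis: the standard projection averages distribution functions over grid cells (their Proposition 6), and convexity followed by rescaling produces the factor $\gamma$. Kaya et al. (2026) likewise estimate the update and the standard projection separately, in the average-reward setting.

That a CBS is the density of a sum of independent uniform variables is classical. Such sums are standard dither signals in quantization (Lipshitz et al., 1992; Wannamaker, 1997), and Lemma 1 applies this idea to $\Psi_k$. Bin probabilities of a noisy target also underlie the histogram losses of Imani & White (2018) and Farebrother et al. (2024). For $k\ge2$, we know of no earlier argument for the theorem other than that of Inge et al. (2026).

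**Organization of the Paper** Section 2 fixes the setting. Section 3 contains the whole proof, first for integer and then for real parameters. Section 4 compares it with the original argument through two examples, and Section 5 concludes.

## 2 Background and Preliminaries

Fix a Markov decision process with finite state and action spaces $\mathcal X$ and $\mathcal A$, integrable rewards, a discount $\gamma\in[0,1)$, and a policy $\pi$. Put $\mathcal S=\mathcal X\times\mathcal A$. Let $\mathscr P(\mathbb R)$ be the set of probability measures on $\mathbb R$ with finite first moment, and write $F_\nu(t)=\nu((-\infty,t])$.

**Definition 1** (Cramér distance). For $\nu,\mu\in\mathscr P(\mathbb R)$ and $\eta,\eta'\in\mathscr P(\mathbb R)^{\mathcal S}$, set
$$
\ell_2(\nu,\mu)^2=\int_{\mathbb R}\big(F_\nu(t)-F_\mu(t)\big)^2\,dt,
\qquad
\bar\ell_2(\eta,\eta')=\max_{s\in\mathcal S}\ell_2\big(\eta(s),\eta'(s)\big).
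$$

Both quantities are finite by the moment assumption.

Given $s\in\mathcal S$, let $R$ be the reward and $S'$ the next state-action pair under $\pi$. These may be dependent. The Bellman update $(\mathcal T^\pi\eta)(s)$ is the law of $R+\gamma G$, where $G$ has conditional law $\eta(S')$ given $(R,S')$. For $\gamma>0$, this reads
$$
F_{(\mathcal T^\pi\eta)(s)}(t)=\mathbb E\,F_{\eta(S')}\Big(\frac{t-R}{\gamma}\Big).\tag{1}
$$

Fix $m\ge2$, $\theta_1\in\mathbb R$ and $\Delta>0$, and put $\theta_i=\theta_1+(i-1)\Delta$ for $i\in\mathbb Z$. Let $\mathscr F_m$ be the set of probability measures on $\{\theta_1,\dots,\theta_m\}$. Their distribution functions are constant on each $[\theta_l,\theta_{l+1})$ and agree outside $[\theta_1,\theta_m)$, so
$$
\ell_2(\nu,\mu)^2=\Delta\sum_{l=1}^{m-1}\big(F_\nu(\theta_l)-F_\mu(\theta_l)\big)^2,
\qquad \nu,\mu\in\mathscr F_m.\tag{2}
$$

### 2.1 Cardinal B-Splines

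**Definition 2** (Cardinal B-spline). Set $M_1=\mathbf 1_{[0,1]}$ and $M_{n+1}=M_1*M_n$ for $n\ge1$.

Thus $M_n$ is the density of a sum $V$ of $n$ independent uniform variables on $[0,1]$, and the recursion says
$$
M_{n+1}(y)=\int_{y-1}^{y}M_n(v)\,dv=\mathbb P(V<y\le V+1).\tag{3}
$$
The proof needs no other fact about splines.

## 3 CBS Smoothing Operators

### 3.1 The $k$-smoothing Operator as a Random Shift

**Definition 3** (Inge et al., 2026). For an integer $k\ge1$, let
$$
w_i(z)=M_{2k}\Big(\frac{z-\theta_i}{\Delta}+k\Big),\qquad i\in\mathbb Z.
$$
Put $h_1=\sum_{i\le1}w_i$, $h_m=\sum_{i\ge m}w_i$, and $h_i=w_i$ for $1<i<m$. The CBS $k$-smoothing operator is
$$
\Psi_k\nu=\sum_{i=1}^m\Big(\int_{\mathbb R}h_i\,d\nu\Big)\delta_{\theta_i}.
$$
It acts on $\mathscr P(\mathbb R)^{\mathcal S}$ coordinatewise.

Let $U,U_1,\dots,U_{2k-2}$ be independent and uniform on $[0,1]$, and set
$$
N=N_k=\Delta\sum_{j=1}^{2k-2}\big(U_j-\tfrac12\big).
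$$
In particular, $N$ is independent of $U$, and $N=0$ when $k=1$.

**Lemma 1.** *For every $\nu\in\mathscr P(\mathbb R)$ we have $\Psi_k\nu\in\mathscr F_m$, and*
$$
F_{\Psi_k\nu}(\theta_l)=\mathbb E\,F_\nu(\theta_l+\Delta U+N),\qquad 1\le l<m.\tag{4}
$$

*Proof.* Let $V=U+U_1+\dots+U_{2k-2}$, and consider the shifted grid
$$
\tau_i=\theta_i+\Delta U+N=\theta_i+\Delta(V-k+1),\qquad i\in\mathbb Z.
$$
Taking $n=2k-1$ and $y=(z-\theta_i)/\Delta+k$ in (3) gives
$$
w_i(z)=\mathbb P(\tau_{i-1}<z\le\tau_i).
$$
The cells $(\tau_{i-1},\tau_i]$ partition $\mathbb R$. Hence the $h_i$ are nonnegative and sum to one, and $h_1(z)+\dots+h_l(z)=\mathbb P(z\le\tau_l)$ for $l<m$. Integrating against $\nu(dz)$ and using Fubini's theorem gives both claims. $\square$

### 3.2 Contraction in Cramér Distance and Convergence in Policy Evaluation

We can now prove the main theorem of Inge et al. (2026).

**Theorem 1.** *In the setting of Section 2, for every integer $k\ge1$ and all $\eta,\eta'\in\mathscr P(\mathbb R)^{\mathcal S}$,*
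$$
\bar\ell_2(\Psi_k\mathcal T^\pi\eta,\Psi_k\mathcal T^\pi\eta')\le\sqrt\gamma\;\bar\ell_2(\eta,\eta').
$$
*The operator $\Psi_k\mathcal T^\pi$ has exactly one fixed point $\eta_k$ in $\mathscr P(\mathbb R)^{\mathcal S}$, and every $\eta_0\in\mathscr P(\mathbb R)^{\mathcal S}$ satisfies*
$$
\bar\ell_2\big((\Psi_k\mathcal T^\pi)^n\eta_0,\eta_k\big)\le\gamma^{n/2}\,\bar\ell_2(\eta_0,\eta_k)\longrightarrow0\qquad(n\to\infty).
$$

*Proof.* If $\gamma=0$, the operator is constant and all claims are immediate. Let $\gamma>0$, and put $g_{s'}=F_{\eta(s')}-F_{\eta'(s')}$ for $s'\in\mathcal S$. Fix $s\in\mathcal S$ and draw its transition $(R,S')$ independently of $(U,N)$. Then
$$
\begin{aligned}
\ell_2\big((\Psi_k\mathcal T^\pi\eta)(s),(\Psi_k\mathcal T^\pi\eta')(s)\big)^2
&=\Delta\sum_{l=1}^{m-1}\Big[\mathbb E\,g_{S'}\Big(\frac{\theta_l+\Delta U+N-R}{\gamma}\Big)\Big]^2\\
&\le\Delta\sum_{l=1}^{m-1}\mathbb E\,g_{S'}^2\Big(\frac{\theta_l+\Delta U+N-R}{\gamma}\Big)\\
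&=\mathbb E\int_{\theta_1}^{\theta_m}g_{S'}^2\Big(\frac{t+N-R}{\gamma}\Big)\,dt\\
&\le\gamma\,\mathbb E\int_{\mathbb R}g_{S'}^2(u)\,du\;\le\;\gamma\,\bar\ell_2(\eta,\eta')^2.
\end{aligned}\tag{5}
$$
The first line combines (2), (4) and (1), and the second is Jensen's inequality. The third integrates out $U$: the point $\theta_l+\Delta U$ is uniform on $[\theta_l,\theta_{l+1}]$ and independent of $(N,R,S')$. The fourth extends the integral to $\mathbb R$ and substitutes $u=(t+N-R)/\gamma$. Maximizing over $s$ proves the contraction.

By (2), $\mathscr F_m$ is isometric to the closed Euclidean set $\{0\le c_1\le\dots\le c_{m-1}\le\sqrt\Delta\}$, so $\mathscr F_m^{\mathcal S}$ is complete. Banach's theorem gives exactly one fixed point $\eta_k$ in this space. There are no others, because $\Psi_k\mathcal T^\pi$ takes all its values there. Iterating the contraction gives the final bound. $\square$

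The estimate (5) does not use $\gamma<1$. With one state-action pair, $R=0$ and $\gamma=1$, it also proves the non-expansion $\ell_2(\Psi_k\nu,\Psi_k\mu)\le\ell_2(\nu,\mu)$, which is Proposition 5 of Inge et al. (2026).

### 3.3 The $\alpha$-smoothing Operator

**Definition 4** (Inge et al., 2026). For real $\alpha\ge1$, put $\lambda=\alpha-\lfloor\alpha\rfloor$ and
$$
\Psi_\alpha=(1-\lambda)\Psi_{\lfloor\alpha\rfloor}+\lambda\Psi_{\lceil\alpha\rceil}.
$$

**Corollary 1.** *Theorem 1 holds with $\Psi_\alpha$ in place of $\Psi_k$ for every real $\alpha\ge1$.*

*Proof.* Using an independent coin, let $N$ equal $N_{\lceil\alpha\rceil}$ with probability $\lambda$ and $N_{\lfloor\alpha\rfloor}$ otherwise. Averaging the two instances of Lemma 1 shows that the lemma holds for $\Psi_\alpha$ with this $N$. The proof of Theorem 1 used only that lemma and the independence of $N$ and $U$, so it applies unchanged. $\square$

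## 4 Examples

Neither example below is needed for the proof. They show why the third line of (5), which turns a sum over the grid into an integral, matters.

### 4.1 Grid Values and Integrals

Let $g=F_\nu-F_\mu$. In proving their Proposition 5, Inge et al. (2026) express the grid values of $F_{\Psi_k\nu}-F_{\Psi_k\mu}$ as values of a convolution $\kappa_k*g$, where $\kappa_k$ is a rescaled CBS of order $2k-1$. They then use the identity
$$
\ell_2(\Psi_k\nu,\Psi_k\mu)=\|\kappa_k*g\|_{L^2(\mathbb R)}.\tag{6}
$$
Agreement on a grid does not imply equality of these norms. Take $k=1$, $\Delta=1$, $\nu=\delta_{\theta_1}$ and $\mu=\delta_{\theta_2}$. Both measures are fixed by $\Psi_1$, so the left side of (6) is $1$. Both $\kappa_1$ and $g$ are indicators of unit intervals, so the right side is $\|M_2\|_{L^2}=\sqrt{2/3}$.

Thus even the inequality "$\le$" fails in (6). The non-expansion that (6) was meant to establish is nevertheless true, as Section 3.2 shows.

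### 4.2 Dependence on the Order

Identity (6) is used again for Proposition 6 of Inge et al. (2026), which asserts that $\ell_2(\Psi_k\nu,\Psi_k\mu)$ is nonincreasing in $k$. That assertion plays no role in their main theorem, and it fails at the boundary of the grid. For $\nu=\delta_{\theta_1}$ and $\mu=\delta_{\theta_1-\Delta}$, the values $M_4(1)=M_4(3)=\frac16$ and $M_4(2)=\frac23$ give
$$
\Psi_1\nu=\Psi_1\mu=\Psi_2\mu=\delta_{\theta_1},
\qquad
\Psi_2\nu=\tfrac56\delta_{\theta_1}+\tfrac16\delta_{\theta_2}.
$$
The distance therefore rises from $0$ at $k=1$ to $\sqrt\Delta/6$ at $k=2$.

## 5 Discussion and Conclusion

The proof assigns a role to each of the $2k$ uniform factors of the spline. One turns a density into the probability of a cell, as in (3). A second, $U$, turns the grid sum into an integral. The remaining $2k-2$ form the translation $N$, which disappears on integration over the line. This is why one contraction bound serves for every order.

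The same representation describes the fixed point. By (1) and (4), the order $k$ enters $\Psi_k\mathcal T^\pi$ only through $R-N_k$. Hence $\Psi_k\mathcal T^\pi$ is exactly the standard projected Bellman operator for the process whose rewards carry additional independent, centered noise of variance $(k-1)\Delta^2/6$.

Like the original theorem, these results concern exact policy evaluation with a fixed smoothing parameter on an evenly spaced grid. We make no claim about control, sampled updates or function approximation.
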